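# Mean-variance portfolio selection with random horizon and unbounded market price of risk: sharp moment conditions

Claude

*Autonomous unpublished manuscript*

Dear editor,

Markowitz [1] posed portfolio selection as a trade-off between mean and variance, and Zhou and Li [2] solved its continuous-time version by linear quadratic control. Lim then treated random parameters [3] and jumps [4]. Yu [5] and Lv et al. [6] allowed a random exit time, which Wang and Wu [7] combined with discontinuous prices. In these studies the market price of risk $\rho$ is bounded, and this keeps the solution of the stochastic Riccati equation (SRE) positive.

However, $\rho$ is unbounded in many stochastic volatility models. For a fixed horizon, Shen [8] and Abi Jaber et al. [9] replaced boundedness by exponential moments. The general theory in [10, 11] assumes a square integrable martingale measure. Černý and Czichowsky [12] weakened this to the law of one price, which amounts to positivity of the value process and its left limits. Some such hypothesis is needed: with a fixed horizon, the variance can be made arbitrarily small at every expected return even when $\rho$ has all moments.

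We show that a random horizon can itself supply the missing positivity. Consider a jump-diffusion market with a bounded interest rate. Suppose that the exit density and the conditional probability of surviving to the final date are bounded away from zero. Then the SRE has a positive solution and, subject to feasibility, efficient portfolios exist in each of the following cases.

- The process $\rho$ is a locally bounded function of a nonexploding diffusion with locally bounded coefficients. No moment condition is needed.
- The process $\rho$ depends only on the Brownian path, as in [7], and has a time-integrated moment of order greater than $4$. The exact threshold is an integral test, and order $4$ is not enough.
- The process $\rho$ may react to jumps, the jump intensities are bounded away from zero, and $\rho$ has a time-integrated moment of order $6+4\sqrt2$. No smaller order is enough.

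If $\rho$ reacts to jumps and the intensities are not bounded away from zero, no moment condition on $\rho$ is enough. Sharpness here refers to classes of markets: we do not claim that the conditions are necessary for an individual market.

**Formulation.** Fix $T>0$ and a probability space $(\Omega,\mathcal A,\mathbf P)$. Let the filtration $\mathbb G=\{\mathcal G_t\}$ satisfy the usual conditions, with $\mathcal G_0$ trivial. Let $W$ be a $d$-dimensional $\mathbb G$-Brownian motion with augmented natural filtration $\mathbb F$. Let $N_1,\dots,N_n$ be counting processes with no common jumps and with predictable intensities $\lambda_j>0$. Put $M_j=N_j-\int_0^\cdot\lambda_j\,dt$ and $D=\operatorname{diag}(\lambda_j)$. We allow $d=0$ or $n=0$.

The bond price is $B=\exp\int_0^\cdot r\,dt$, and the $m$ risky assets have excess returns $b\,dt+\sigma\,dW+\theta\,dM$. All coefficients are $\mathbb G$-predictable. Set
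$$\Sigma=\sigma\sigma'+\theta D\theta',\qquad \vartheta=\sigma'\Sigma^{-1}b,\qquad \eta=\theta'\Sigma^{-1}b,\qquad \rho=(b'\Sigma^{-1}b)^{1/2}.$$
Thus $b=\sigma\vartheta+\theta D\eta$ and $\rho^2=|\vartheta|^2+\sum_j\lambda_j\eta_j^2$.

**Assumption 1.** (i) $r$ is bounded and $\Sigma$ is invertible;

(ii) $\int_0^T(\operatorname{tr}\Sigma+\rho^2+\sum_j\lambda_j)\,dt<\infty$ almost surely (a.s.);

(iii) every $\mathbb G$-local martingale is a stochastic integral with respect to $(W,M)$, up to its initial value.

Part (iii) holds for the filtration used in [7].

**Assumption 2.** The exit time $\tau$ satisfies $\mathbf P(\tau\le t\mid\mathcal G_T)=F(t)=\int_0^ta(s)\,ds$ for $t\le T$, where $a\ge0$ is predictable. Moreover, $F(T)\le1-\varepsilon$ for a constant $\varepsilon>0$.

A portfolio is a predictable $\mathbb R^m$-valued process $\pi$ such that
$$|\pi|_*:=\Big(\int_0^T|\sigma'\pi|^2dt\Big)^{1/2}+\sum_j\int_0^T\lambda_j(1+|\eta_j|)\,|(\theta'\pi)_j|\,dt<\infty\quad\text{a.s.}$$
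Its wealth process solves
$$dx=(rx+\pi'b)\,dt+\pi'\sigma\,dW+\pi'\theta\,dM.\tag{1}$$
For a process on $[u,T]$, write
$$\|x\|_u^2=\mathbb E\Big[\int_u^Tax^2dt+(1-F(T))x(T)^2\Big],\qquad \|x\|^2=\|x\|_0^2=\mathbb E[x(\tau\wedge T)^2].$$

A wealth process is *tame* if $\mathbb E\sup_t x(t)^2<\infty$. In the spirit of [10], a wealth process on $[u,T]$ and its portfolio are *admissible* if the process is the limit, both in $\|\cdot\|_u$ and uniformly in probability, of tame ones with the same initial value. We do not claim that optimal wealth processes are tame. Problem (MV) is
$$\min\operatorname{Var}[x(\tau\wedge T)]\quad\text{s.t.}\quad \mathbb E[x(\tau\wedge T)]=z,\quad x(0)=x_0,\quad x\text{ admissible}.$$
A minimizer is called efficient.

For a special semimartingale $f$, write $df=dA_f+\Lambda_f'dW+\Gamma_f'dM$, where $A_f$ is predictable and of finite variation. Put
$$f^{(j)}=f_-+\Gamma_{f,j},\qquad \beta_f=fb+\sigma\Lambda_f+\theta D\Gamma_f,\qquad \Sigma_f=f\sigma\sigma'+\theta\operatorname{diag}(\lambda_jf^{(j)})\theta'.$$
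By Itô's formula, the predictable parts of $fx$ and $fx^2$ are
$$x_-\,dA_f+(rfx+\pi'\beta_f)\,dt,\qquad x_-^2\,dA_f+(2rfx^2+2x\pi'\beta_f+\pi'\Sigma_f\pi)\,dt,\tag{2}$$
whenever these products are special. The same rule applies to any sum of such products that is special.

**Feasibility.** The criterion of [7] carries over. Define the bounded process
$$\psi(t)=B(t)^{-1}\,\mathbb E\Big[\int_t^TaB\,ds+(1-F(T))B(T)\,\Big|\,\mathcal G_t\Big].$$

**Proposition 1.** Under Assumptions 1 and 2, Problem (MV) is feasible for every $z$ if and only if
$$\beta_\psi\ne0\ \text{ on a set of positive } d\mathbf P\otimes dt\text{ measure}.\tag{3}$$
In that case some tame $x^\circ$ satisfies $x^\circ(0)=0$ and $\mathbb E[x^\circ(\tau\wedge T)]=1$.

*Proof.* For tame $x$, the process $\psi x+\int_0^\cdot ax\,dt$ has an integrable supremum, terminal mean $\mathbb E[x(\tau\wedge T)]$, and predictable part $\int\pi'\beta_\psi\,dt$. If (3) fails, this mean is $\psi(0)x_0$ for all tame $x$, and hence for all admissible $x$. If (3) holds, start from zero and use $\pi=\beta_\psi/(1+|\beta_\psi|)$ up to a sufficiently large localizing time. The wealth is tame and has positive mean. Rescaling gives $x^\circ$, and adding multiples of $x^\circ$ to $x_0B$ attains every mean. ∎

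When $r=0$, we have $\psi=1-F$, so (3) says that $b\not\equiv0$. The Lagrange multiplier method leads, for $y\in\mathbb R$, to
$$\text{Problem (OP)}\qquad\min\|x-y\|^2\quad\text{s.t.}\quad x(0)=x_0,\quad x\text{ admissible}.$$

**Solvability of related BSDEs.** The SRE and its auxiliary backward stochastic differential equation (BSDE) are
$$dp=-\big(a+2rp-\beta_p'\Sigma_p^{-1}\beta_p\big)dt+\Lambda_p'dW+\Gamma_p'dM,\qquad p(T)=1-F(T),\tag{4}$$
$$dq=-\big(a+rq-\beta_p'\Sigma_p^{-1}\beta_q\big)dt+\Lambda_q'dW+\Gamma_q'dM,\qquad q(T)=1-F(T).\tag{5}$$
If $\Gamma_p=\Gamma_q=0$, then $2p$ and $q/p$ solve the two equations of [7].

By a *Young function* we mean a convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$. Let $a_0\in(0,1]$ and $\delta>0$ denote constants. We consider three conditions.

**(H1)** $a\ge a_0$, and there is an Itô process $dY=\mu_Ydt+\sigma_YdW$ that stays in an open subset $O$ of a Euclidean space, such that $\rho+|\mu_Y|+|\sigma_Y|\le\Xi(Y)$ for a continuous function $\Xi$ on $O$.

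**(H2)** $a\ge a_0$, $\rho$ is $\mathbb F$-predictable, and $\mathbb E\int_0^T\Phi(\rho^2)\,dt<\infty$ for a Young function with
$$\int_1^\infty\frac{du}{\sqrt{\Phi(u)}}<\infty.\tag{6}$$

**(H3)** $a\ge a_0$, $\lambda_j\ge\delta$ for all $j$, and $\mathbb E\int_0^T\rho^{\,6+4\sqrt2}\,dt<\infty$.

Condition (H3) is a special case of a criterion that needs no lower bound on $a$ or $\lambda_j$. For $k>2$, put
$$g_k=(k-1)|\vartheta|^2+\frac2k\sum_j\lambda_j\big(|1-\eta_j|^k-1+k\eta_j\big),\qquad\kappa=\frac{2(k-1)}{k-2}.$$

**(H4)** For some $k>2$ and some predictable $K\ge0$ with $\int_0^TK\,dt$ bounded,
$$\mathbb E\int_0^Ta^{1-\kappa}\big((g_k-K)^+\big)^\kappa dt<\infty,\qquad\text{where }\infty\cdot0=0.$$

**Theorem 1.** Let Assumptions 1 and 2 and one of (H1)–(H4) hold. Then (4) and (5) have bounded solutions $p$ and $q$ such that $\inf_{t\le T}p(t)>0$ a.s. and $\Sigma_p$ is positive definite. Moreover, $p$ is the largest bounded solution of (4) with positive definite $\Sigma_p$.

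Appendixes A and B contain the proof. The hypotheses of [7] imply (H4) with a constant $K$. Condition (H2) covers $\rho\le Ce^{C|X|}$ when $\rho$ is $\mathbb F$-predictable and $X$ is Gaussian with bounded mean and variance, as in rough lognormal volatility models.

Exit densities that vanish at some times are also covered. Suppose that $\lambda_j\ge\delta$, that $\mathbb E\int_0^T\rho^s\,dt<\infty$ for all $s>0$, and that $\int_0^Ta^{-\iota}dt$ is bounded for some $\iota>0$. Then (H4) holds with $K=a^{-\iota}$, because $a^{-1}<g_k^{1/\iota}$ on $\{g_k>K\}$. This includes independent gamma and Weibull exit times.

**Solution to Problem (OP).** From now on, $(p,q)$ denotes the solution constructed in Appendix B, where the next result is also proved.

**Theorem 2.** Under the hypotheses of Theorem 1, Problem (OP) has a unique optimal wealth process $x^y$. Its portfolio is
$$\pi^y(t)=-\Sigma_p(t)^{-1}\big[\beta_p(t)x^y(t-)-y\beta_q(t)\big].\tag{7}$$
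The optimal value is
$$V(y)=p(0)x_0^2-2q(0)x_0y+c_0y^2,\qquad c_0=1-\mathbb E\int_0^T\beta_q'\Sigma_p^{-1}\beta_q\,dt\in[0,1].$$

**Efficient portfolios and efficient frontier.** It remains to choose $y$.

**Theorem 3.** Let the hypotheses of Theorem 1 and condition (3) hold. Then $c_0<1$. For every $z$ there is a unique efficient portfolio, given by (7) with $y^*=(z-q(0)x_0)/(1-c_0)$, and
$$\operatorname{Var}[x^*(\tau\wedge T)]=p(0)x_0^2-z^2+\frac{(z-q(0)x_0)^2}{1-c_0}.\tag{8}$$
If $a>0$, then $c_0>0$, so (8) is a strictly convex parabola in $z$. If $r=0$ and (H3) holds, then
$$\operatorname{Var}[x^*(\tau\wedge T)]\ \ge\ \frac{\varepsilon a_0}{C}\Big(1+\mathbb E\int_0^T\rho^{\,6+4\sqrt2}dt\Big)^{1-\sqrt2}(z-x_0)^2,\tag{9}$$
where $C$ depends only on $T$ and $\delta$.

*Proof.* For small $t>0$, we have $c_0\le\|tx^\circ-1\|^2<1$. The function $\tilde y\mapsto\|x^y-\tilde y\|^2$ dominates $V$ and touches it at $y$. Equating derivatives gives $\mathbb E[x^y(\tau\wedge T)]=q(0)x_0+(1-c_0)y$, which equals $z$ at $y^*$. Every admissible $x$ with mean $z$ has variance $\|x-y^*\|^2-(z-y^*)^2$. Theorem 2 now yields existence, uniqueness and (8).

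If $a>0$ and $c_0=0$, the optimal wealth for $x_0=0$ and $y=1$ equals $1$ almost everywhere (a.e.). This contradicts right-continuity at $0$.

If $r=0$, then $x-y$ is a wealth process, so $p(0)=q(0)=c_0$. The variance is then $p(0)(z-x_0)^2/(1-p(0))$, and (9) follows from (A5) below. ∎

**Sharpness of the moment conditions.** Call Problem (MV) *degenerate* if it is feasible and has infimum zero for all $x_0$ and $z$. If $a>0$, a degenerate problem has no efficient portfolio for $z\ne x_0$. Indeed, zero variance forces $x=z$ a.e., and hence $x_0=z$.

**Theorem 4.** In each case below there is a market with $r=0$ and one risky asset that satisfies Assumption 1 and admits an equivalent local martingale measure, but for which Problem (MV) is degenerate for every bounded exit density satisfying Assumption 2.

(i) Given a Young function $\Phi$ for which (6) fails, one can take $d=1$, $n=0$, $\mathbb G=\mathbb F$ and $\mathbb E\int_0^T\Phi(\rho^2)\,dt<\infty$.

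(ii) Given $0<s<6+4\sqrt2$, one can take $d=0$, $n=1$, $\lambda\equiv1$ and $\mathbb E\int_0^T\rho^s\,dt<\infty$.

(iii) Given any Young function $\Phi$, one can take $d=0$, $n=1$, $0<\lambda\le1$ and $\mathbb E\sup_{t\le T}\Phi(\rho(t)^2)<\infty$.

The proof is in Appendix C. In (ii), each crash briefly raises the risk premium, and the investor increases the stake to recover the loss. The sizes of successive stakes obey a second-order recurrence. The scheme succeeds after finitely many crashes when the characteristic roots are nonreal, and the roots become real at $s=6+4\sqrt2$.

Finally, take $d=m=2$, $n=0$, $\mathbb G=\mathbb F$, $r=0$, $\sigma=\mathrm{Id}$ and $b=(e^{W_2},0)'$. The martingale measure has density $Z=\mathcal E(-\int e^{W_2}dW_1)(T)$. Conditioning on $W_2$ and using Jensen's inequality gives $\mathbb EZ=1$ and
$$\mathbb EZ^2=\mathbb E\exp\int_0^Te^{2W_2}dt\ \ge\ \mathbb E\exp\Big(Te^{\frac2T\int_0^TW_2\,dt}\Big)=\infty.$$
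The bounded claims $Z1_{\{Z\le i\}}/\mathbb E[Z^21_{\{Z\le i\}}]$ are replicated from unit capital by bounded wealth processes, and their second moments tend to zero. By (C1) below, the fixed-horizon problem ($a=0$) is degenerate for every $T$. For any constant density $a\in(0,1/T)$, however, Theorem 3 gives a nondegenerate frontier.

Wang and Wu [7] observed numerically that horizon uncertainty raises the minimal variance. In this example it is the reason that the minimal variance is positive at all. Approaching zero variance at a fixed date requires very large interim losses, and a possible early exit makes those losses count.

## Appendix A. Lower solutions

A *lower solution* is a bounded special semimartingale $\ell$ with $dA_\ell=\alpha_\ell\,dt$ and the following properties.

**(L1)** $\inf_t\ell(t)>0$ a.s., $\ell^{(j)}>0$ a.e., and $\sum_j\int_0^T\lambda_j(1+\eta_j^2)/\ell^{(j)}\,dt<\infty$ a.s.

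**(L2)** $\ell(T)\le1-F(T)$ and, a.e., for all $(x,\pi)\in\mathbb R\times\mathbb R^m$,
$$(\alpha_\ell+a+2r\ell)x^2+2x\pi'\beta_\ell+\pi'\Sigma_\ell\pi\ge0.$$

By (2), (L2) and domination by a multiple of $\sup x^2$,
$$\ell x^2+\int_u^\cdot ax^2dt\quad\text{is a submartingale for every tame $x$ on }[u,T].\tag{A1}$$

**Lemma A1.** Under Assumptions 1 and 2, each of (H1)–(H4) implies that a lower solution exists.

*Proof.* Let $f\ge0$ be a continuous Itô process, and put $w=|\Sigma^{1/2}\pi|$. Since $|\pi'b|\le\rho w$ and $|\sigma'\pi|\le w$,
$$\alpha_fx^2+2x\pi'\beta_f+\pi'\Sigma_f\pi\ \ge\ \alpha_fx^2-2|x|(f\rho+|\Lambda_f|)w+fw^2.\tag{A2}$$
A continuous, strictly positive Itô process satisfies (L1) by Assumption 1(ii).

*Case (H1).* Choose functions $\chi_i\in C_c^\infty(O)$ with values in $[0,1]$, locally finite supports and no common zero. For $f_i=\chi_i(Y)^2$, the right side of (A2) is at least
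$$\big[\alpha_{f_i}-(\chi_i\rho+2|\sigma_Y'\nabla\chi_i|)^2\big]x^2\ \ge\ -C_ix^2.$$
Here $C_i\ge0$ is a constant, because $\Xi$ is bounded on the support of $\chi_i$. Take $\varepsilon_i>0$ with $\sum\varepsilon_i\le\varepsilon$ and $\sum\varepsilon_i(C_i+2\|r\|_\infty)\le a_0$. The left side of (A2) is linear in $f$, so $\ell=\sum\varepsilon_if_i$ is a lower solution.

*Case (H2).* For any Young function and $y\ge0$, define
$$U(y)=\Phi^{-1}\big((1+y)^2\big)\ge1,\qquad I(y)=\int_0^y\frac{U(v)}{(1+v)^2}\,dv.$$
The function $U$ is increasing and locally Lipschitz. Fubini's theorem gives
$$I(\infty)=1+\int_1^\infty\Phi(u)^{-1/2}du.\tag{A3}$$
Since $\Phi(u)/u$ is nondecreasing, considering $u\le U(y)$ and $u>U(y)$ separately gives
$$u(1+y)^2/U(y)\le\Phi(u)+(1+y)^2.$$

Under (6), define $\Psi$ by $\Psi(0)=1$ and $\Psi'=2-I/I(\infty)$. Then $1\le\Psi'\le2$ and $1+y\le\Psi(y)\le2(1+y)$. Monotonicity of $U$ gives $U(y)/(1+y)\le I(\infty)$, so $\Psi\le2/|\Psi''|$. With $C_0=10I(\infty)$, it follows that
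$$u\Big(\Psi+\frac{2\Psi'^2}{|\Psi''|}\Big)\le\frac{10u}{|\Psi''|}\le C_0\big(\Phi(u)+\Psi^2\big),\qquad u\ge0.\tag{A4}$$

Let $J(t)=C_0\mathbb E[\int_t^T\Phi(\rho^2)ds\mid\mathcal F_t]$, so that $dJ=-C_0\Phi(\rho^2)dt+\zeta'dW$. Put $f=1/\Psi(J)$. Itô's formula, minimization over $|\zeta|$ and (A4) yield
$$\alpha_f-\frac{(f\rho+|\Lambda_f|)^2}{f}=\frac{C_0\Psi'\Phi(\rho^2)+\frac12|\Psi''||\zeta|^2-2\rho\Psi'|\zeta|-\rho^2\Psi}{\Psi^2}\ \ge\ -C_0.$$
By (A2), $\ell=\min\{\varepsilon,\,a_0/(C_0+2\|r\|_\infty)\}\,f$ is a lower solution.

*Case (H4).* Put $\gamma=1-2/k$, so that $\kappa=(1+\gamma)/\gamma$. Let
$$G=a^{1-\kappa}\big((g_k-K)^+\big)^\kappa,\qquad J(t)=1+\gamma^{-1}\mathbb E\Big[\int_t^TG\,ds\,\Big|\,\mathcal G_t\Big].$$
Then $J\ge1$, and $J^{(j)}\ge1$ a.e. The drift of $x^2J^{-\gamma}$ in (2) is a quadratic form in $(x,\pi)$, so it suffices to bound it at $x=1$. Write $v=\sigma'\pi$, $z_j=1+(\theta'\pi)_j$, $\zeta=\Lambda_J/J$ and $w_j=J^{(j)}/J_-$. The drift is $J^{-\gamma}$ times
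$$2r+\frac GJ+\Big[|v|^2+2v'\vartheta-2\gamma v'\zeta+\frac{\gamma(\gamma+1)}2|\zeta|^2\Big]+\sum_j\lambda_j\Big[z_j^2w_j^{-\gamma}-1-2(1-\eta_j)(z_j-1)+\gamma(w_j-1)\Big].$$

Minimizing the first bracket over $\zeta$ leaves $|v|^2/(k-1)+2v'\vartheta\ge-(k-1)|\vartheta|^2$. Minimizing the second over $z_j$ leaves
$$-(1-\eta_j)^2w_j^\gamma+\gamma w_j+\frac2k-2\eta_j\ \ge\ -\frac2k\big(|1-\eta_j|^k-1+k\eta_j\big),$$
by Young's inequality and $2/k+\gamma=1$. Young's inequality also gives
$$(g_k-K)^+=(G/J)^{1/\kappa}(aJ^\gamma)^{1-1/\kappa}\le G/J+aJ^\gamma.$$
Hence the drift of $x^2J^{-\gamma}$ is at least $(2r-K)x^2J^{-\gamma}-ax^2$. If $C_1$ bounds $\int_0^T(K+2|r|)dt$, then
$$\ell(t)=\varepsilon\exp\Big(\int_0^t(K+2|r|)ds-C_1\Big)J(t)^{-\gamma}$$
satisfies (L2).

For (L1), note that $\sup_tJ(t)<\infty$, and that $\int_0^T\lambda_jJ^{(j)}dt<\infty$ because $J$ is special. Also,
$$(1+\eta_j^2)(J^{(j)})^\gamma\le2J^{(j)}+|\eta_j|^k,\qquad \sum_j\lambda_j|\eta_j|^k\le C\Big(g_k+\sum_j\lambda_j\Big),\qquad g_k\le K+G+a.$$
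These bounds give the required integrability.

*Case (H3).* Take $k=2+\sqrt2$ and $K=0$. Then $\kappa=k$, $k\kappa=6+4\sqrt2$ and $\gamma=\sqrt2-1$. Since $|\eta_j|\le\rho/\sqrt\delta$, we have $g_k\le C(1+\rho^k)$, so (H4) holds. ∎

Under (H3) with $r=0$, we may take $C_1=0$. The identity $(\kappa-1)\gamma=1$ and the inequality $p\ge\ell$, proved below, give
$$p(0)\ge\ell(0)\ge\frac{\varepsilon a_0}{C}\Big(1+\mathbb E\int_0^T\rho^{\,6+4\sqrt2}dt\Big)^{1-\sqrt2}.\tag{A5}$$

The local nature of case (H1) and the form of (6) parallel the estimates of Keller [13] and Osserman [14] for equations with absorption. The choice $k=2+\sqrt2$ minimizes $k\kappa$. The same minimization occurs in the classical exponential criterion for square integrability of a stochastic exponential; see [15].

## Appendix B. Proofs of Theorems 1 and 2

The passage from positivity to optimal portfolios follows the closedness and dynamic programming ideas of [10–12]. We give the details because no martingale measure is assumed. Fix a lower solution $\ell$.

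*Step 1: existence and uniqueness.* Let $x^i$ be tame processes on $[u,T]$ with a common initial value, forming a Cauchy sequence in $\|\cdot\|_u$. Write $x=x^i-x^l$ and $\pi=\pi^i-\pi^l$, and put $\phi_j=(\theta'\pi)_j$. Limits below are in probability as $i,l\to\infty$.

By (A1), Doob's inequality and $\inf\ell>0$, we have $\sup|x|\to0$. Let $\tau_{j,h}$ be the $h$-th jump time of $N_j$ after $u$. Optional sampling in (A1) gives
$$\mathbb E\int_u^{\tau_{j,h}\wedge T}\lambda_j\ell^{(j)}(x_-+\phi_j)^2dt=\mathbb E\sum_{h'\le h}(\ell x^2)(\tau_{j,h'})1_{\{\tau_{j,h'}\le T\}}\le h\|x\|_u^2.$$
Since $N_j(T)<\infty$, the integral over all of $[u,T]$ tends to zero. The Cauchy–Schwarz inequality, (L1) and $\sup|x|\to0$ then give $\int_u^T\lambda_j(1+|\eta_j|)|\phi_j|\,dt\to0$.

By (1) and $b=\sigma\vartheta+\theta D\eta$, the process $\int_u^\cdot\pi'\sigma(dW+\vartheta\,dt)$ therefore tends to zero uniformly. Stop it when $\int|\vartheta|^2dt$ reaches a fixed level. By Girsanov's theorem, it is then a continuous local martingale under an equivalent measure that does not depend on $i,l$. Its quadratic variation thus tends to zero. Letting the level grow, we obtain $|\pi^i-\pi^l|_*\to0$.

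Along a subsequence, $\sum_i|\pi^{i+1}-\pi^i|_*<\infty$ a.s. As $\Sigma$ is invertible, $\pi^i$ converges a.e. and in $|\cdot|_*$ to a portfolio. Its wealth is the limit of $x^i$ uniformly in probability, and also in $\|\cdot\|_u$ by Fatou's lemma. It is therefore admissible.

By the parallelogram law, a tame minimizing sequence for $\|x-y\|_u^2$ is Cauchy. So the minimum is attained from every deterministic initial time and value. The difference of two minimizers has norm zero. Its tame approximations then tend to zero uniformly in probability, so the difference vanishes. Its portfolio vanishes as well, because $\Sigma$ is invertible.

*Step 2: the value process.* For $\xi\in L^2(\mathcal G_t)$, let
$$\mathcal V(t;\xi,y)=\operatorname*{ess\,inf}\ \mathbb E\Big[\int_t^Ta(x-y)^2ds+(1-F(T))(x(T)-y)^2\,\Big|\,\mathcal G_t\Big],$$
where the infimum is over tame $x$ with $x(t)=\xi$. This family is directed downwards, since one can choose between two portfolios on a set in $\mathcal G_t$.

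Adding a bond position shows that $\sqrt{\mathcal V}$ is Lipschitz in $(\xi,y)$ with a deterministic constant. Taking sums and differences of wealth processes shows that $\mathcal V$ obeys the parallelogram law. Consequently
$$\mathcal V(t;\xi,y)=p(t)\xi^2-2q(t)\xi y+c(t)y^2$$
with uniformly bounded coefficients. This follows first for rational constants, then for simple $\xi$, and then in general by continuity. All three coefficients equal $1-F(T)$ at $T$, and $p\ge\ell$ by (A1).

Concatenation of portfolios and directedness show that, for tame $x$,
$$S^{x,y}(t)=\mathcal V(t;x(t),y)+\int_u^ta(x-y)^2ds$$
is a submartingale. Its mean is right-continuous. To see this, let $t_i\downarrow t$ and let $\tilde x$ be tame and equal to $x$ up to $t$. Boundedness of $p,q,c$ gives
$$\lim_i\mathbb ES^{x,y}(t_i)=\lim_i\mathbb ES^{\tilde x,y}(t_i)\le\mathbb ES^{\tilde x,y}(T).$$
The infimum of the right side over $\tilde x$ is $\mathbb ES^{x,y}(t)$.

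Taking $(x,y)=(B,0),(0,1),(B,1)$, we obtain càdlàg versions of $p,q,c$, which are bounded semimartingales. The inequality $p\ge\ell$ then holds at all times, including the jump times of $N_j$. Hence $p^{(j)}\ge\ell^{(j)}$ a.e., and $\Sigma_p$ is positive definite.

The map $(x,y)\mapsto S^{x,y}(t)^{1/2}$ is a seminorm, and $\mathbb ES^{x,0}(t)\le\|x\|_u^2$ for tame $x$. So $S^{x^i,y}(t)\to S^{x,y}(t)$ in $L^1$ when tame $x^i$ approximate an admissible $x$. Thus $S^{x,y}$ is a submartingale for every admissible $x$. For an optimal $x$, its initial and terminal means agree, so it is a martingale.

*Step 3: the drift is nonnegative.* Let $\nu(t)$ be the sum of $t$ and the total variations of $A_p,A_q,A_c$ on $[0,t]$. By (2), the predictable part of $S^{x,y}$ is $\int Q(t;x_-,y,\pi)\,d\nu$. Here the predictable quadratic form $Q$ is defined by
$$Q\,d\nu=x^2dA_p-2xy\,dA_q+y^2dA_c+\big[a(x-y)^2+2rx(px-qy)+2\pi'(x\beta_p-y\beta_q)+\pi'\Sigma_p\pi\big]dt.$$

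Start at a rational time $u$ with rational wealth $\xi$, and use a constant rational portfolio $\pi$. The resulting process $x^u$ is locally tame. Hence $Q(t;x^u(t-),y,\pi)\ge0$ for $d\mathbf P\,d\nu$-a.e. $t>u$ and all rational $y$. As $u\uparrow t$, we have $x^u(t-)\to\xi$. By countability and continuity, $Q$ is a nonnegative form $d\mathbf P\,d\nu$-a.e.

In particular,
$$\beta_p'\Sigma_p^{-1}\beta_p\,dt\le dA_p+(a+2rp)dt,\qquad \beta_q'\Sigma_p^{-1}\beta_q\,dt\le dA_c+a\,dt.$$
So $\Theta=\Sigma_p^{-1}\beta_p$ satisfies $\int_0^T\Theta'\Sigma_p\Theta\,dt<\infty$. By $\Sigma_p\ge\Sigma_\ell$, (L1) and the Cauchy–Schwarz inequality, $\Theta$ is a portfolio.

*Step 4: identification.* Let $\bar Q(t;x,y)=\min_\pi Q(t;x,y,\pi)$, a nonnegative quadratic form on $\mathbb R^2$. Along an optimal process, $Q=0$ by Step 2. This proves (7) and shows that $\bar Q(t;x(t-),y)=0$.

Take the optimal process with $y=0$ and $x(u)=1$. Its portfolio is $-\Theta x_-$, so it is a stochastic exponential that jumps only with $N$. Thus $x(t-)\ne0$ up to and including the first jump time of $N$ after $u$. As $u$ ranges over the rationals, these intervals cover $(0,T]$. Therefore $\bar Q(t;1,0)=0$, $d\mathbf P\,d\nu$-a.e.

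An optimal process with $u=0$ and $y=1$ supplies a second, linearly independent null vector. Hence $\bar Q\equiv0$. Its three coefficients give (4), (5) and
$$dA_c=-(a-\beta_q'\Sigma_p^{-1}\beta_q)\,dt.$$
The bounded submartingale $c+F$ ends at $1$, so $c(0)=c_0$.

Finally, any bounded solution $\tilde p$ of (4) with positive definite $\Sigma_{\tilde p}$ satisfies (L2), and hence (A1). This gives $\tilde p\le p$. ∎

## Appendix C. Proof of Theorem 4

Suppose that $r=0$ and $b\not\equiv0$. It suffices to find tame wealth processes with
$$x^i(0)=1,\qquad\mathbb E\Big[\int_0^T(x^i)^2dt+x^i(T)^2\Big]\to0.\tag{C1}$$
Indeed, for bounded $a$, the processes $z+(x_0-z)\big(x^i-\mathbb E[x^i(\tau\wedge T)]\,x^\circ\big)$ start at $x_0$, have mean $z$, and have variance tending to zero. We call the expectation in (C1) the *cost*.

*Proof of (i).* Use $U$ and $I$ from Appendix A. By (A3), $I(\infty)=\infty$. For $\bar y>1$, put
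$$v(y)=\frac{(I(\bar y)-I(y))(1+y)^2}{\sqrt{U(y)}},\qquad H(y)=\int_0^y\frac{dw}{I(\bar y)-I(w)}.$$
Let $Y$ start at $1$, solve $dY=-v(Y)(\sqrt{U(Y)}\,dt+dW)$, and be absorbed at $0$. The coefficients are Lipschitz on $[0,\bar y]$ and vanish at $\bar y$, so $Y$ stays in $[0,\bar y)$. Direct calculation gives
$$\tfrac12v^2H''-v\sqrt U\,H'=-\tfrac12(1+y)^2.$$
Since $H\ge0$, Itô's formula and Fatou's lemma give, on any time interval,
$$\mathbb E\int(1+Y)^21_{\{Y>0\}}dt\le2H(1)\le\frac2{I(\bar y)-I(1)}.\tag{C2}$$

For $i\ge1$, put $t_i=2^{-i}T$. On $[t_i,2t_i]$, run such a process $Y^i$ from $1$, driven by $W$, with $\bar y$ so large that (C2) is at most $4^{-i}$. Define the market by
$$\sigma=1,\qquad b=\rho=\sqrt{U(Y^i)}\,1_{\{Y^i>0\}}\quad\text{on }(t_i,2t_i].$$
Since $\Phi(U(y))=(1+y)^2$, we have $\mathbb E\int_0^T\Phi(\rho^2)dt\le\sum_i4^{-i}$.

By (C2), some $s_i\in(t_i,2t_i]$ satisfies $\mathbb E[Y^i(s_i)^2]\le4^{-i}/t_i$. Let $x^i$ equal $1$ until $t_i$, follow $Y^i$ until $s_i$, and remain constant afterwards. This is a bounded wealth process. Its cost is at most $t_i+4^{-i}+(T+1)4^{-i}/t_i$, which tends to zero.

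It remains to find a martingale measure. The factors $Z_i$ of $\mathcal E(-\int\rho\,dW)(T)$ over the intervals $(t_i,2t_i]$ are independent. They have mean one, because $\rho$ is bounded on each interval. Here $\rho^2\le\Phi(\rho^2)$, so Jensen's inequality gives $\mathbb E\sqrt{Z_i}\ge\exp(-4^{-i-1})$. Kakutani's theorem [16, Section 14.12] states that a product of independent positive variables with mean one has mean one if $\prod_i\mathbb E\sqrt{Z_i}>0$. The strictly positive variable $\mathcal E(-\int\rho\,dW)(T)$ is therefore the required density.

*A construction for (ii) and (iii).* Work on the canonical space of one counting process $N$, with jump times $T_1<T_2<\cdots$. Let the risky return be $\frac12(\mu\,dt-dN)$ with $\mu\ge\lambda$. Then
$$\theta=-\tfrac12,\qquad b=\tfrac12(\mu-\lambda),\qquad\rho=(\mu-\lambda)/\sqrt\lambda.$$
In both examples, $\lambda$ and $\mu$ will be positive and predictable, at most $1$ up to $T_1$, and bounded by a function of $T_1$ afterwards. The laws of $N$ with these two intensities are thus nonexplosive and equivalent on $[0,T]$. The law with intensity $\mu$ is a local martingale measure.

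Suppose that wealth is $y>0$ and that $\mu$ stays constant for the next $h$ units of time, or until the next jump if that is earlier. A *move of length $h$* holds $\pi=-2y/(\mu h)$ over this period. Wealth then falls linearly and reaches zero after time $h$, unless a jump intervenes. After a jump, wealth is at most
$$y\Big(1+\frac1{\mu h}\Big).\tag{C3}$$
The move adds at most $y^2h$ to $\int x^2dt$. Outside the moves specified below, the investor does not trade. The parameter $R$ ranges over powers of $2$ so large that all moves end before $T$.

*Proof of (ii).* Let $\lambda=1$, and choose $s'$ with $\max(s,2)<s'<6+4\sqrt2$. Then $0<3-2/s'<2\sqrt2$. We can therefore fix $\alpha>2$ such that $(1+\alpha-\alpha/s')^2<4\alpha$. Define
$$u_1=1,\qquad u_2=\alpha,\qquad u_{i+2}=(1+\alpha-\alpha/s')u_{i+1}-\alpha u_i.$$
The characteristic roots are nonreal, so this sequence changes sign. Let $L\ge2$ be the first index with $u_{L+1}\le u_L$. Put
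$$h_i=R^{u_i-u_{i+1}},\quad\mu_i=R^{u_{i+1}/s'}\quad(i<L),\qquad y_i=R^{u_{i+1}/\alpha}\quad(i\le L).$$
The recurrence says precisely that
$$\frac1{\mu_ih_i}=\frac{y_{i+1}}{y_i}.\tag{C4}$$
This ratio exceeds $1$ for $i<L-1$ and is at most $1$ for $i=L-1$.

For $i\le L$, let
$$E_i^R=\{1/R<T_1\le2/R,\ \ T_{l+1}-T_l\le h_l\text{ for all }l<i\}.$$
Then $\mathbf P(E_i^R)\le R^{-1}h_1\cdots h_{i-1}=R^{-u_i}$. On $E_i^R$ with $i<L$, set $\mu=\mu_i$ during $(T_i,\,T_{i+1}\wedge(T_i+h_i)]$. Set $\mu=1$ elsewhere. The events for different $R$ are disjoint, so this defines a single market. It satisfies
$$\mathbb E\int_0^T\rho^sdt\le\sum_R\sum_{i<L}R^{-u_i}h_i\mu_i^s=\sum_R\sum_{i<L}R^{-(1-s/s')u_{i+1}}<\infty.$$

Fix $R$ and start with unit wealth. If $T_1\le1/R$, never trade. Otherwise make a move of length $1/R$ at time $1/R$. Then, on $E_i^R$ with $i<L$, make a move of length $h_i$ at time $T_i$. The wealth process is bounded.

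The event $\{T_1\le1/R\}$, the initial wait and the first move together cost $O(1/R)$. Since $y_1=R$, (C3) and (C4) give
$$x(T_i)\le2^iy_i\ \text{ on }E_i^R\ \ (i<L),\qquad x(T_L)\le2^Ly_{L-1}\ \text{ on }E_L^R.$$
Outside $E_L^R\cup\{T_1\le1/R\}$, the last move ends with zero wealth. The remaining cost is therefore at most
$$\sum_{i<L}4^iR^{-u_i}h_iy_i^2+(T+1)4^LR^{-u_L}y_{L-1}^2\ \le\ C\sum_{i<L}R^{-(1-2/\alpha)u_{i+1}}.$$
This tends to zero as $R\to\infty$, which proves (C1).

*Proof of (iii).* Choose $\lambda_R\in(0,1)$ with $\sum_R\lambda_R\Phi(R^4)<\infty$. For $t\le T_1$ in $(1/R,2/R]$, set $\lambda=\lambda_R$ and $\mu=\sqrt{\lambda_R}$. If $T_1$ lies in this interval, set $\lambda=1$ and $\mu=R^2$ during $(T_1,T_1+R^{-2}]$. Elsewhere set $\lambda=\mu=1$.

The event $\{1/R<T_1\le2/R\}$ has probability at most $\lambda_R/R$, and $\sup\rho\le R^2$ on it. Outside these events, $\sup\rho\le1$. Hence $\mathbb E\sup_t\Phi(\rho(t)^2)<\infty$.

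Fix $R$ and begin as in (ii), at cost $O(1/R)$. By (C3), a jump during the first move leaves wealth at most $2R/\sqrt{\lambda_R}$. Thus
$$\mathbb E\big[x(T_1)^21_{\{1/R<T_1\le2/R\}}\big]\le4R.$$
After such a jump, make one move of length $R^{-2}$. It costs at most $4/R$. It is interrupted with conditional probability at most $R^{-2}$, in which case wealth at most doubles, since $\mu h=1$. This adds at most $16(T+1)/R$. The total cost is $O(1/R)$, which proves (C1). ∎
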